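\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\mA}{\bm A}\newcommand{\mB}{\bm B}\newcommand{\mC}{\bm C}
\newcommand{\mD}{\bm D}\newcommand{\mG}{\bm G}\newcommand{\mH}{\bm H}
\newcommand{\mJ}{\bm J}\newcommand{\mM}{\bm M}\newcommand{\mR}{\bm R}
\newcommand{\mZ}{\bm Z}
\newcommand{\vu}{\bm u}\newcommand{\vv}{\bm v}
\newcommand{\vx}{\bm x}\newcommand{\vy}{\bm y}
\newcommand{\gU}{\mathcal U}\newcommand{\gV}{\mathcal V}\newcommand{\gN}{\mathcal N}
\newcommand{\one}{\bm 1}\newcommand{\un}{\bar{\bm 1}}
\newcommand{\Ex}{\mathbb E}\newcommand{\sR}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
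\DeclareMathOperator{\size}{size}\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\supp}{supp}\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sign}{sign}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}\DeclareMathOperator{\Tr}{Tr}

\title{A Linear-Size Regularity Lemma for All Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weak regularity lemma replaces a graph by a short sum of bipartite blocks. For a graph with $N$ nodes, $E$ edges and density $p=E/N^2$, the classical decomposition with cut error $\eps E$ has size of order $N/p$. To reach size $O(N)$, earlier regularity lemmas restrict the graph or weaken the metric. We show that neither is needed. Every directed graph is within $\eps E$, in the ordinary cut norm, of a sum of $O_\eps(1/p)$ signed blocks in which the average node has only $O_\eps(1)$ memberships. The dependence on $p$ is optimal, and random walks find the blocks in time $O_\eps(N)$, however many edges there are. We determine how much cancellation such a lemma requires: the optimal total weight is $e^{\pi/(16\eps)}E$, up to a factor $O(1/\eps)$. We also settle the case without cancellation. Positive intersecting blocks must number $p^{-\Theta(1/\eps)}$ in the worst case, against $p^{-\Theta(1/\eps^2)}$ for disjoint communities, and size $O(N/\eps^2)$ suffices. Both decompositions can replace the graph in Lipschitz message passing networks, uniformly over signals and parameters.
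\end{abstract}

\section{Introduction}

A message passing neural network (MPNN) visits every edge in every layer. On a large graph it is therefore attractive to compute a compact surrogate once, and to run all later computations on it. Ideally, the surrogate consists of few communities, costs $O(N)$ to store and apply, and preserves the number of edges between any two node sets.

Classical tools each give two of these three properties. \emph{Edge sampling} preserves all cuts up to $\eps E$ with $O(N/\eps^2)$ edges \citep{BHHS}, but does not reduce the rank. The \emph{weak regularity lemma} of \citet{FK} preserves them with $O(1/(p\eps^2))$ bipartite blocks, where $p=E/N^2$, and \citet{ICG} built a learning method on it. Each block may involve a constant fraction of the nodes, so the cost is of order $N/p$. Already at average degree $\sqrt N$, this is the size of the graph itself.

Recently, \citet{IBG} obtained cost $O(N)$ for all directed graphs with \emph{Intersecting Block Graphs} (IBGs). Their densifying regularity lemma measures error in a cut norm that discounts non-edges. This gives up the third property: graphs at cut distance $E$ can share the same approximant (Section~\ref{sec:sim}). The question that motivated their work thus remains. Can every sparse graph be approximated in the original cut metric by few intersecting blocks, at a cost linear in the number of nodes?

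\textbf{Our contribution.} We prove that it can. The number of communities has to grow as the graph becomes sparser, but the number of communities \emph{per node} does not, and this is what determines the cost (Table~\ref{tab}).
\begin{itemize}
\item \emph{A linear-size regularity lemma} (Theorem~\ref{thm:main}). Every directed graph is approximated by an IBG with $O_\eps(1/p)$ blocks, $O_\eps(N)$ memberships and total absolute weight $O_\eps(E)$. It is found in time $O_\eps(N)$ without optimization. Up to the dependence on $\eps$, the case $p=\Theta(1)$ is the weak regularity lemma and the case $p=\Theta(1/N)$ is a linear-size edge list.
\item \emph{The exact exponential rate} (Theorem~\ref{thm:mass}). Our decomposition has total weight at most $12e^{\pi/(16\eps)}E$. On the hypercube, every approximation with $o(N)$ blocks needs the same weight up to a factor $O(1/\eps)$.
\item \emph{A positive regularity lemma} (Theorems~\ref{thm:pos} and~\ref{thm:count}). With positive weights only, the optimal number of blocks is $p^{-\Theta(1/\eps)}$, and it is attained with $O(N/\eps^2)$ memberships. For dense graphs this is $2^{O(1/\eps)}$ blocks, whereas partitions need $2^{\Omega(1/\eps^2)}$ parts \citep{CF}.
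\end{itemize}

\begin{table}[h]
\centering
\caption{Approximations that exist for every directed graph, up to constant factors.}
\label{tab}
\begin{tabular}{llll}
\toprule
 & Blocks & Memberships & Metric\\
\midrule
\citet{FK} & $1/(p\eps^2)$ & $N/(p\eps^2)$ & cut\\
Edge sampling & $N/\eps^2$ & $N/\eps^2$ & cut\\
\citet{IBG} & $1/\eps^2$ & $N/\eps^2$ & reweighted cut\\
\midrule
Theorem~\ref{thm:main} & $e^{O(1/\eps)}/p$ & $e^{O(1/\eps)}N$ & cut\\
Theorem~\ref{thm:pos} (positive) & $\eps^{-2}p^{-O(1/\eps)}$ & $N/\eps^2$ & cut\\
\bottomrule
\end{tabular}
\end{table}

The main proof does not use an energy increment. The matrix of walks of any odd length at least three is \emph{exactly} an average of blocks whose sides are neighborhoods. We recover walks of length one by extrapolating from the longer ones, and then sample blocks. Appendix~\ref{app:related} discusses earlier work and the ideas we borrow, in particular from \citet{Lee} for the positive lemma.

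\section{Basic definitions and notations}

\textbf{Graphs.} A graph has node set $[N]$, adjacency matrix $\mA=(a_{i,j})\in\{0,1\}^{N\times N}$, $E\geq1$ directed edges (loops are allowed), and \emph{density} $p=E/N^2$. We write $\gN^+(i)=\{j:a_{i,j}=1\}$ and $\gN^-(j)=\{i:a_{i,j}=1\}$, with sizes $d^+_i$ and $d^-_j$. The diagonal degree matrices are $\mD_+$ and $\mD_-$. An algorithm may read a degree or an entry of a neighbor list, draw a random number, or perform an arithmetic operation at unit cost.

\textbf{Matrices.} The all-ones matrix is $\mJ$, and $\ip{\mR}{\mM}=\sum_{i,j}r_{i,j}m_{i,j}$. For a nonempty $\gU\subset[N]$, the indicator vector is $\one_\gU$, and $\un_\gU=\one_\gU/|\gU|$. Implied constants are absolute unless they carry a subscript.

\section{Graph similarity measures}
\label{sec:sim}

\textbf{Cut metric.} For $\mR\in\sR^{N\times N}$, let
\[
\|\mR\|_\square=\max_{\gU,\gV\subset[N]}|\one_\gU^\top\mR\one_\gV|,
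\qquad
\|\mR\|_\pm=\max_{\vx,\vy\in[-1,1]^N}\vx^\top\mR\vy .
\]
The second maximum is attained at sign vectors. Splitting these into positive and negative parts gives
\begin{equation}
\label{eq:equiv}
\|\mR\|_\square\leq\|\mR\|_\pm\leq4\|\mR\|_\square .
\end{equation}
If all row and column sums of $\mR$ vanish, the right inequality is an equality, as the vectors $2\one_\gU-\one$ and $2\one_\gV-\one$ show. We denote by $\|\cdot\|_*$ the norm dual to $\|\cdot\|_\pm$. Its unit ball is the convex hull of the matrices $\vx\vy^\top$ with $\vx,\vy\in\{\pm1\}^N$. Setting rows or columns to zero does not increase it.

\begin{definition}
A matrix $\mC$ is an \emph{$\eps$-approximation} of $\mA$ if $\|\mA-\mC\|_\square\leq\eps E$.
\end{definition}

\textbf{What densification does not preserve.} The densifying cut similarity of \citet{IBG}, with parameter $\Gamma$, is obtained from $\|\mA-\mC\|_\square/E$ by multiplying the entries at non-edges by $\Gamma p/(1-p)$. Split the nodes into $k\geq2$ equal groups, and let $\mC$ be $1$ inside groups and $0$ elsewhere. Every graph whose edges lie inside groups has densifying error at most $\frac1E\cdot\frac{\Gamma p}{1-p}\cdot\frac{N^2}k\leq2\Gamma/k$ against this one $\mC$. Yet if all edges run from the first half of a group to its second half, the graph and its reversal are at cut distance $E$. All our results use the unweighted metric.

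\section{Approximations by intersecting blocks}

\subsection{Intersecting block graphs}

We use the graph part of the model of \citet{IBG}, and attach two cost measures to it.

\begin{definition}
A \emph{soft IBG} with $K$ blocks is a sum $\mC=\sum_{k=1}^Kr_k\vu_k\vv_k^\top$ with $r_k\in\sR$ and $\vu_k,\vv_k\in\sR^N$. It is \emph{hard} if all $\vu_k,\vv_k$ are indicators of node sets, called \emph{communities}. It is \emph{positive} if all $r_k,\vu_k,\vv_k$ are nonnegative. The \emph{size} and \emph{mass} of this representation are
\[
\size(\mC)=\sum_{k=1}^K\big(|\supp\vu_k|+|\supp\vv_k|\big),
\qquad
\mass(\mC)=\frac1E\sum_{k=1}^K|r_k|\,\|\vu_k\|_1\|\vv_k\|_1 .
\]
\end{definition}

The size counts memberships, and multiplying a vector by $\mC$ takes $O(N+\size(\mC))$ operations. The mass measures cancellation. It is at least $1-\eps$ for an $\eps$-approximation, and at most $1+\eps$ for a positive one.

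\subsection{The linear-size regularity lemma}

Throughout the paper, put
\[
\Lambda=\exp\Big(\frac{\pi}{16\eps}\Big).
\]

\begin{theorem}
\label{thm:main}
Let $0<\eps\leq1/4$. Every directed graph has an $\eps$-approximation $\mC$ that is a hard IBG with
\[
K=O\Big(\frac{\Lambda^2}{\eps^4}\cdot\frac1p\Big),\qquad
\size(\mC)=O\Big(\frac{\Lambda^2}{\eps^4}\cdot N\Big),\qquad
\mass(\mC)\leq12\Lambda .
\]
A randomized algorithm finds such an IBG with probability at least $3/4$ in $e^{O(1/\eps)}N$ operations.
\end{theorem}

The proof is in Appendix~\ref{app:main}. There is no assumption on degrees, dense spots or the spectrum. The factor $1/p$ is necessary by Theorem~\ref{thm:count} below. The next theorem shows that the exponential mass is necessary as well, including the constant $\pi/16$.

\begin{theorem}
\label{thm:mass}
Let $0<\eps\leq1/16$, and let $\mA$ be the $n$-dimensional hypercube, so that $N=2^n$ and $E=nN$. If a soft IBG $\mC$ with $K\leq\eps N/\Lambda^2$ blocks is an $\eps$-approximation of $\mA$, then
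\[
\mass(\mC)\geq\eps\Lambda/5 .
\]
If moreover every block has spectral norm at most $\|\mA\|_2=n$, then $\size(\mC)\geq2\eps\Lambda N/5$.
\end{theorem}

We prove this in Appendix~\ref{app:mass}. The hypercube has $1/p=N/n$, so for large $n$ the theorem applies to every lemma with $f(\eps)/p$ blocks, whatever the function $f$. The best mass in such a lemma thus lies between $\eps\Lambda/5$ and $12\Lambda$. On regular graphs our construction obeys the spectral norm condition, so under that condition the optimal size is $e^{\Theta(1/\eps)}N$ as $\eps\to0$.

\subsection{Fitting intersecting blocks using random walks}
\label{sec:alg}

We now state the algorithm of Theorem~\ref{thm:main}. Let $\omega=\frac1{4\eps}+3$ and $\rho=1-1/\omega$, and define $c_1,c_2,\dots$ by
\begin{equation}
\label{eq:filter}
\frac{\sin(\omega\artanh(\rho z))}{\omega\rho}=z-\sum_{\ell\geq1}c_\ell z^{2\ell+1}.
\end{equation}
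Put $\mathcal L=\{1,\dots,\lfloor\omega^2\rfloor\}\cup\{\infty\}$, $c_\infty=1-\sum_{1\le \ell\leq\omega^2}c_\ell$, and $\lambda=\sum_{\ell\in\mathcal L}|c_\ell|$. These numbers do not depend on the graph. Each of the $K$ blocks is drawn independently as follows.
\begin{enumerate}
\item Draw $\ell\in\mathcal L$ with probability $|c_\ell|/\lambda$, and draw a uniform edge $(i,j)$.
\item If $\ell<\infty$, repeat $\ell-1$ times: replace $j$ by a uniform out-neighbor of a uniform in-neighbor of $j$. If $\ell=\infty$, replace $j$ by the head of a fresh uniform edge.
\item Let $\gU=\gN^-(j)$ and $\gV=\gN^+(i)$. Replace each set that has more than $\lceil E/N\rceil$ nodes by a uniform subset of that size.
\item Output the block $\sign(c_\ell)\frac{\lambda E}{K}\,\un_\gU\un_\gV^\top$.
\end{enumerate}

For moderate accuracy, much smaller coefficients suffice. By Lemma~\ref{lem:extra}, the choice $c_1=4/3$, $c_\infty=-1/3$ has mass $5/3$ and error at most $E/12$ before sampling.

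\subsection{Positive blocks and the number of communities}

A positive IBG describes the graph as a mixture of groups of edges, as in the link communities of \citet{BKN}. Such a description also exists at linear size, now with polynomial dependence on $1/\eps$, but it needs more blocks.

\begin{theorem}
\label{thm:pos}
Let $0<\eps\leq1$. Every directed graph has an $\eps$-approximation that is a positive hard IBG with $O(\eps^{-2}p^{-45/\eps})$ blocks, size $O(N/\eps^2)$ and mass $1$.
\end{theorem}

Let $K_\pm(p,\eps)$ be the least $K$ such that every graph of density at least $p$ is $\eps$-approximated by a hard IBG with $K$ blocks. Define $K_+(p,\eps)$ in the same way with positive hard IBGs. Define $K_{\rm part}(p,\eps)$ with matrices that are constant on each pair of classes of a partition into $K$ classes.

\begin{theorem}
\label{thm:count}
For $0<p\leq1/2$ and $0<\eps\leq1/64$,
\[
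K_{\rm part}(p,\eps)=p^{-\Theta(1/\eps^2)},\qquad
K_+(p,\eps)=p^{-\Theta(1/\eps)},\qquad
K_\pm(p,\eps)=\Theta\Big(\frac1{p\eps^2}\Big).
\]
The last two lower bounds also hold for soft IBGs.
\end{theorem}

The proofs are in Appendices~\ref{app:pos} and~\ref{app:count}. The first and third upper bounds are known, and are included for comparison. Allowing communities to intersect takes the square root of the exponent of $1/p$, and allowing negative weights reduces it to one.

\section{Processing IBGs with neural networks}

MPNNs are known to be stable in the cut metric \citep{Levie}. We record a form of this fact for sparse directed graphs. Discard isolated nodes and let $\bm\Delta=\mD_++\mD_-$. Consider a signal $\mH^{(0)}\in[-1,1]^{N\times D}$ and layers
\[
\mH^{(l+1)}=\Theta_l\big(\mH^{(l)},\ \bm\Delta^{-1}\mA\mH^{(l)},\ \bm\Delta^{-1}\mA^\top\mH^{(l)}\big),
\]
where $\Theta_l:\sR^{3D}\to[-1,1]^D$ acts on rows and is $\beta$-Lipschitz in the $\ell_1$ norm. Let $\widetilde\mH^{(l)}$ be computed from the same signal with $\mC$ in place of $\mA$, keeping $\bm\Delta$. We measure error by the degree-weighted mean $\|\mH\|_\Delta=\frac1{2ED}\sum_i\Delta_{i,i}\|\mH_{i,:}\|_1$.

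\begin{proposition}
\label{prop:mpnn}
If $\mC$ is an $\eps$-approximation of $\mA$, then for every signal and every such network,
$\|\mH^{(L)}-\widetilde\mH^{(L)}\|_\Delta\leq2\eps\sum_{l=1}^L(2\beta)^l$.
\end{proposition}

The proof is in Appendix~\ref{app:mpnn}. With Theorem~\ref{thm:main}, each aggregation becomes pooling into $O_\eps(1/p)$ communities followed by unpooling, and costs $O_\eps(ND)$. One IBG serves all signals and parameters, including those chosen after it is drawn. Hence no stage of the pipeline, including preprocessing, has a cost that grows with the number of edges.

\section{Conclusion}

We proved that every directed graph has a cut decomposition of linear size, with the optimal dependence of the number of blocks on the density. We determined the exponential rate of the mass this requires, and the order of the exponent of $1/p$ when only positive blocks are allowed.

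The results are theoretical, and the constants of Theorem~\ref{thm:main} are large for small $\eps$. We give no efficient algorithm for Theorem~\ref{thm:pos}. Our exponential lower bound on the mass is unconditional, while the one on the size assumes blocks of bounded spectral norm. We leave open whether $\mathrm{poly}(1/\eps)\,p^{-O(1)}$ blocks allow mass and size per node polynomial in $1/\eps$.

\appendix

\section{Related work}
\label{app:related}

\textbf{Intersecting communities and blocks.} \citet{FK} give $K$ hard blocks with cut error at most $N\sqrt{E/K}$. \citet{ICG} obtain this order of error from Frobenius minimizers, and \citet{IBG} remove the dependence on the density by reweighting the metric. We take the model and the goal of $O(N)$ cost from the last two papers. They also approximate the signal, which we keep exactly.

\textbf{Sparse regularity.} A bounded number of communities suffices under $L^p$ upper regularity \citep{BCCZ}, low threshold rank \citep{OT}, or cut pseudorandomness \citep{BV}. The lemma of \citet{Scott} has no hypothesis, but its exceptional pairs may contain most of the edges. Our lemmas have no hypothesis and account for all edges.

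\textbf{Sparsification and compression.} Sparsifiers have linear size and even multiplicative guarantees \citep{BSS}, but no bound on the rank. Exact biclique partitions save only a logarithmic factor in the worst case \citep{FM,KPSS}. CUR decompositions \citep{DKM} are the closest relatives of Theorem~\ref{thm:main}. They also use sampled neighborhoods, and their dependence on $1/\eps$ is polynomial. However, they couple all pairs of neighborhoods through a dense core matrix, so they do not give a sum of blocks of linear size. Walk sampling was used to sparsify matrix polynomials by \citet{CCLPT}, and graph powers serve as proxies in \citet{BHHS}.

\textbf{Densification.} \citet{HST} ask which graphs have denser cut approximations with nonnegative weights, and find geometric obstructions. Theorems~\ref{thm:main} and~\ref{thm:mass} show that, for additive error, signed weights always allow few blocks, and they quantify the cancellation needed.

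\textbf{Positive approximations.} \citet[Theorem~2.1]{Lee} approximates a density of relative entropy $I$, against bounded tests, by a nonnegative combination of Riesz products of degree about $I/\eps$. For cut tests and $p\le 1/2$, this already yields $p^{-O(\eps^{-1}\log(1/\eps))}$ positive blocks, without a linear bound on the size. Our proof of Theorem~\ref{thm:pos} follows his duality argument, with an $L^t$ norm in place of entropy, and intersects random rectangles as in \citet{Lovett}. What we add is the removal of the logarithm, the linear size, and the matching lower bound.

\section{Sampling blocks}

Both regularity lemmas first approximate the graph by an average of blocks with large sides. The next lemma turns such an average into a small IBG. We use the contraction principle in the following form \citep[Lemma~26.9]{SB}. If $\xi_k$ are independent uniform signs, $T\subset\sR^K$ is bounded and $\psi$ is $1$-Lipschitz, then $\Ex\sup_{t\in T}\sum_k\xi_k\psi(t_k)\leq\Ex\sup_{t\in T}\sum_k\xi_kt_k$.

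\begin{lemma}
\label{lem:sample}
Let $(s,\gU,\gV)$ be a random triple of a sign and two nonempty subsets of $[N]$. Let $1\leq\kappa\leq N$ satisfy $\Ex[N/|\gU|]\leq\kappa$ and $\Ex[N/|\gV|]\leq\kappa$. For $0<\delta\leq1$, put $K=\lceil128\kappa/\delta^2\rceil$ and $m=\lceil N/\kappa\rceil$. Draw $K$ independent copies $(s_k,\gU_k,\gV_k)$, and independently replace each set with more than $m$ elements by a uniform $m$-subset. Then
\[
\widehat\mZ=\frac1K\sum_{k=1}^Ks_k\un_{\gU_k}\un_{\gV_k}^\top
\]
has size at most $516N/\delta^2$, and $\Ex\|\widehat\mZ-\mZ\|_\pm\leq\delta$, where $\mZ=\Ex[s\un_\gU\un_\gV^\top]$.
\end{lemma}

The hypothesis always holds with $\kappa=N$, so any valid bound $\kappa$ can be replaced by $\min\{\kappa,N\}$.

\begin{proof}
The size is at most $2mK\leq2(2N/\kappa)(129\kappa/\delta^2)$. Passing to a uniform subset preserves the conditional mean of $\un_{\gU_k}$, so $\Ex\widehat\mZ=\mZ$. After this step $\Ex[N/|\gU_k|]\leq\kappa+N/m\leq2\kappa$, and likewise for $\gV_k$.

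For $\vx,\vy\in[-1,1]^N$, put $\alpha_k=\un_{\gU_k}^\top\vx$ and $\beta_k=\un_{\gV_k}^\top\vy$. Both lie in $[-1,1]$. By symmetrization, absorbing $s_k$ into $\xi_k$,
\[
\Ex\|\widehat\mZ-\mZ\|_\pm\leq\frac2K\,\Ex\max_{\vx,\vy}\sum_k\xi_k\alpha_k\beta_k .
\]
Write $\alpha\beta=\psi(\alpha+\beta)-\psi(\alpha-\beta)$ with $\psi(z)=z^2/4$, which is $1$-Lipschitz on $[-2,2]$. Applying contraction to each term, conditionally on the sets, gives
\[
\Ex\|\widehat\mZ-\mZ\|_\pm\leq\frac4K\Big(\Ex\Big\|\sum_k\xi_k\un_{\gU_k}\Big\|_1+\Ex\Big\|\sum_k\xi_k\un_{\gV_k}\Big\|_1\Big).
\]
By Cauchy--Schwarz, the first expectation is at most $(N\sum_k\Ex[1/|\gU_k|])^{1/2}\leq\sqrt{2K\kappa}$, and so is the second. The total is at most $8\sqrt{2\kappa/K}\leq\delta$.
\end{proof}

\section{Proof of the linear-size regularity lemma}
\label{app:main}

In the matrix identities of this section we omit the zero rows and zero columns of $\mA$, so that $\mD_+$ and $\mD_-$ are invertible. Define
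\[
\mA_\ell=\mA\,(\mD_-^{-1}\mA^\top\mD_+^{-1}\mA)^\ell\quad(\ell\geq0),
\qquad
\mA_\infty=(d_i^+d_j^-/E)_{i,j}.
\]

\subsection{Longer walks are averages of blocks}

\begin{lemma}
\label{lem:walk}
Fix $1\leq\ell\leq\infty$, and let $(i,j)$ be the pair produced by steps 1 and 2 of Section~\ref{sec:alg} with this $\ell$. Then
\[
\Ex\big[\un_{\gN^-(j)}\un_{\gN^+(i)}^\top\big]=\mA_\ell/E,\qquad
\Ex[N/d^-_j]\leq1/p,\qquad\Ex[N/d^+_i]\leq1/p .
\]
\end{lemma}

\begin{proof}
The tail of a uniform edge has law $d_i^+/E$, and its head has law $d_j^-/E$. A step to a uniform in-neighbor carries the second law to the first, and a step to a uniform out-neighbor carries it back. So $i$ and $j$ have these laws for every $\ell$. Hence $\Ex[1/d_j^-]=\sum_{j:d_j^->0}1/E\leq N/E$, and likewise for $i$.

Column $j$ of $\mA\mD_-^{-1}$ is $\un_{\gN^-(j)}$, and row $i$ of $\mD_+^{-1}\mA$ is $\un_{\gN^+(i)}^\top$. For finite $\ell$, the joint law of $(i,j)$ is $\mA_{\ell-1}/E$. The expectation therefore equals
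\[
(\mA\mD_-^{-1})\,\mA_{\ell-1}^\top\,(\mD_+^{-1}\mA)/E=\mA_\ell/E .
\]
For $\ell=\infty$, the two vectors are independent, with means $\mD_+\one/E$ and $\mD_-\one/E$.
\end{proof}

\subsection{Extrapolating to walks of length one}

\begin{lemma}
\label{lem:extra}
Let $\phi(z)=z-\sum_{\ell=1}^Lc_\ell z^{2\ell+1}$ with arbitrary real $c_\ell$, and let $c_\infty=\phi(1)$. Then
\[
\Big\|\mA-\sum_{\ell=1}^Lc_\ell\mA_\ell-c_\infty\mA_\infty\Big\|_\square\leq\frac E4\max_{0\le z\le 1}|\phi(z)| .
\]
\end{lemma}

\begin{proof}
Let $\mB=\mD_+^{-1/2}\mA\mD_-^{-1/2}$. Cauchy--Schwarz over the edges gives $\|\mB\|_2\leq1$. The unit vectors $\bm f_1=\mD_+^{1/2}\one/\sqrt E$ and $\bm g_1=\mD_-^{1/2}\one/\sqrt E$ satisfy $\mB\bm g_1=\bm f_1$ and $\mB^\top\bm f_1=\bm g_1$. Extend them to a singular value decomposition $\mB=\sum_t\sigma_t\bm f_t\bm g_t^\top$ with $\sigma_1=1$. We have
\[
\mA_\ell=\mD_+^{1/2}\mB(\mB^\top\mB)^\ell\mD_-^{1/2},\qquad
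\mA_\infty=\mD_+^{1/2}\bm f_1\bm g_1^\top\mD_-^{1/2}.
\]
The matrix in the statement is therefore
\[
\mR=\mD_+^{1/2}\Big(\sum_{t\geq2}\phi(\sigma_t)\bm f_t\bm g_t^\top\Big)\mD_-^{1/2}.
\]
If $\vx,\vy$ have entries in $[-1,1]$, then $\mD_+^{1/2}\vx$ and $\mD_-^{1/2}\vy$ have Euclidean norm at most $\sqrt E$. Thus $\|\mR\|_\pm\leq E\max_{[0,1]}|\phi|$. Since $\bm f_t\perp\bm f_1$ and $\bm g_t\perp\bm g_1$ for $t\geq2$, all row and column sums of $\mR$ vanish. Hence $\|\mR\|_\square=\|\mR\|_\pm/4$.
\end{proof}

\begin{lemma}
\label{lem:filter}
The coefficients of Section~\ref{sec:alg} satisfy $1\le\lambda\leq12\Lambda$, and $\phi(z)=z-\sum_{1\le\ell\leq\omega^2}c_\ell z^{2\ell+1}$ satisfies $|\phi|\leq1/(\omega-2)$ on $[0,1]$.
\end{lemma}

\begin{proof}
The function $\artanh$ maps the unit disc onto the strip $|\operatorname{Im}w|<\pi/4$. So $\sin(\omega\artanh z)$ is odd, holomorphic and bounded by $e^{\pi\omega/4}$ on the disc, and its derivative at $0$ is $\omega$. This justifies the form of \eqref{eq:filter}, and Cauchy's estimate gives $|c_\ell|\leq e^{\pi\omega/4}\rho^{2\ell}/\omega$. Since $1-\rho^2\geq1/\omega$ and $\rho\leq e^{-1/\omega}$,
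\[
\sum_{1\le\ell<\infty}|c_\ell|\leq e^{\pi\omega/4},\qquad
\sum_{\omega^2<\ell<\infty}|c_\ell|\leq e^{\pi\omega/4-2\omega}\leq e^{-\omega}\leq\omega^{-2}.
\]
On $[0,1]$, the left side of \eqref{eq:filter} is at most $1/(\omega\rho)=1/(\omega-1)$ in absolute value. Hence $|\phi|\leq1/(\omega-1)+\omega^{-2}\leq1/(\omega-2)$. As $\omega\geq4$, we get $|c_\infty|=|\phi(1)|\leq1$ and $\lambda\leq e^{3\pi/4}\Lambda+1\leq12\Lambda$. Finally, $\lambda\geq\sum_{\ell\in\mathcal L}c_\ell=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\mC_0=\sum_{\ell\in\mathcal L}c_\ell\mA_\ell$. By Lemmas~\ref{lem:extra} and~\ref{lem:filter},
\[
\|\mA-\mC_0\|_\square\leq\frac{E}{4(\omega-2)}=\frac{\eps E}{1+4\eps}\leq(\eps-2\eps^2)E .
\]
By Lemma~\ref{lem:walk}, the triple $(\sign c_\ell,\gN^-(j),\gN^+(i))$ drawn by the algorithm satisfies the hypothesis of Lemma~\ref{lem:sample} with $\kappa=\min\{1/p,N\}$ and $\mZ=\mC_0/(\lambda E)$. For this $\kappa$ we have $m=\lceil E/N\rceil$. Take $\delta=\eps^2/(24\Lambda)$ and $K=\lceil128\kappa/\delta^2\rceil$.

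The output of the algorithm is $\mC=\lambda E\widehat\mZ$. It is a hard IBG of mass $\lambda$, with the stated number of blocks and size. Moreover, $\Ex\|\mC-\mC_0\|_\square\leq\lambda\delta E\leq\eps^2E/2$. By Markov's inequality, $\|\mC-\mC_0\|_\square\leq2\eps^2E$ with probability at least $3/4$, and then $\mC$ is an $\eps$-approximation.

The coefficients take $\mathrm{poly}(1/\eps)$ operations to compute. An alias table for the out-degrees takes $O(N)$ operations and then yields uniform edges at unit cost. Each block takes $O(\omega^2+m)$ operations. Since $Km=O(N/\delta^2)$, the total is $e^{O(1/\eps)}N$. \qed

\medskip
If all in- and out-degrees equal $d$, then $\kappa=N/d$ and every community has $d$ nodes. Each block has spectral norm $\lambda N/K\leq\lambda\delta^2d\leq d$, as claimed after Theorem~\ref{thm:mass}.

\section{Proof of the lower bound on the mass}
\label{app:mass}

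Let $\mA$ be the hypercube on $\{\pm1\}^n$, where $x$ and $y$ are adjacent if their Hamming distance $\dist(x,y)$ is one. We construct a test matrix that detects the edges but is almost zero on every block with large sides. It is familiar from communication complexity that the hypercube is entrywise close to a matrix of bounded norm $\|\cdot\|_*$; see, e.g., \citet{HHH}. We need the sharp trade-off. It comes from the Riesz--Boas interpolation formula for a derivative \citep{Boas}, applied in a strip.

\begin{lemma}
\label{lem:test}
For every $\omega>0$ there is a matrix $\mM$ with $\|\mM\|_*\leq\omega$ such that
\[
|m_{x,y}-a_{x,y}|\leq\zeta:=\frac{4}{\pi\sinh(\pi\omega/4)}\qquad\text{for all }x,y .
\]
\end{lemma}

\begin{proof}
Let $\theta\in[-1,1]$, and let $S\subset[n]$ contain each coordinate independently with probability $(1-\theta)/2$. Then $\theta^{\dist(x,y)}=\Ex\big[\prod_{t\in S}x_t\prod_{t\in S}y_t\big]$, so this matrix has $\|\cdot\|_*\leq1$. Put $w_k=(2k+1)\pi/(2\omega)$ and
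\[
m_{x,y}=\sum_{k\in\mathbb Z}\frac{(-1)^k}{\omega w_k^2}\,(\tanh w_k)^{\dist(x,y)} .
\]
Since $\sum_{k\in\mathbb Z}(2k+1)^{-2}=\pi^2/4$, we have $\|\mM\|_*\leq\sum_k1/(\omega w_k^2)=\omega$.

Fix $x,y$ and let $c=\dist(x,y)$. On the strip $|\operatorname{Im}w|\leq\pi/4$, the function $\tanh$ is holomorphic and $|\tanh w|\leq1$. Consider on this strip
\[
F(w)=\frac{(\tanh w)^c}{w^2\cos(\omega w)} .
\]
Its residue at $0$ is $1$ if $c=1$ and $0$ otherwise. Its residue at $w_k$ is $-(-1)^k(\tanh w_k)^c/(\omega w_k^2)$. The residues thus sum to $a_{x,y}-m_{x,y}$.

Integrate $F$ around the part of the strip with $|\operatorname{Re}w|\leq j\pi/\omega$, and let the integer $j$ tend to infinity. On the vertical sides $|\cos(\omega w)|\geq1$, so their contribution vanishes in the limit. On the horizontal sides $|\cos(\omega w)|\geq\sinh(\pi\omega/4)$. Therefore
\[
|a_{x,y}-m_{x,y}|\leq\frac{2}{2\pi\sinh(\pi\omega/4)}\int_{\sR}\frac{du}{u^2+\pi^2/16}=\zeta .\qedhere
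\]
\end{proof}

\begin{lemma}
\label{lem:spread}
If $\vu,\vv$ have entries in $[0,1/h]$ and $\ell_1$ norms at most $1$, then $\vu^\top\mA\vv\leq\sqrt{3/h}$.
\end{lemma}

\begin{proof}
Two distinct nodes have at most two common neighbors. By Cauchy--Schwarz,
\[
(\vu^\top\mA\vv)^2\leq\sum_yv_y\Big(\sum_xu_xa_{x,y}\Big)^2
=\sum_{x,x'}u_xu_{x'}\sum_yv_ya_{x,y}a_{x',y}
\leq\sum_xu_x^2+\frac2h\leq\frac3h .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mass}]
Apply Lemma~\ref{lem:test} with $\omega=\frac1{4\eps}-2\geq2$. Then $\sinh(\pi\omega/4)\geq\frac12(1-e^{-\pi})e^{-\pi/2}\Lambda$, which gives $\zeta\leq13/\Lambda$.

Let $h=\Lambda^2$. Call a row $x$ \emph{heavy} if $|\vu_k(x)|>\|\vu_k\|_1/h$ for some $k$, and define heavy columns likewise from the $\vv_k$. There are at most $Kh\leq\eps N$ heavy rows and at most $\eps N$ heavy columns. Together they contain at most $2\eps E$ edges. Let $\mM'$ be $\mM$ with these rows and columns set to zero. Then $\|\mM'\|_*\leq\omega$ and
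\[
\ip{\mA}{\mM'}\geq(1-2\eps-\zeta)E .
\]
Apply Lemma~\ref{lem:spread} to the non-heavy parts of $|\vu_k|/\|\vu_k\|_1$ and $|\vv_k|/\|\vv_k\|_1$. Since $|m_{x,y}|\leq a_{x,y}+\zeta$, summing over the nonzero blocks gives
\[
\ip{\mC}{\mM'}\leq\big(\sqrt{3/h}+\zeta\big)\mass(\mC)E\leq\frac{15}{\Lambda}\mass(\mC)E .
\]
By \eqref{eq:equiv}, $\ip{\mA-\mC}{\mM'}\leq4\eps\omega E=(1-8\eps)E$. These three inequalities give $6\eps\Lambda\leq13+15\mass(\mC)$. Since $\mass(\mC)\geq1-\eps\geq15/16$, the right side is at most $30\mass(\mC)$. This proves the first claim.

If $|r_k|\|\vu_k\|_2\|\vv_k\|_2\leq n$ for all $k$, then
\[
\mass(\mC)\,nN\leq n\sum_k\sqrt{|\supp\vu_k|\,|\supp\vv_k|}\leq\frac n2\size(\mC),
\]
which proves the second.
\end{proof}

\section{Proof of the positive regularity lemma}
\label{app:pos}

Let $\eta=\eps/4$ and $q=\lceil8\ln(1/p)/\eta\rceil$. We first show that every graph is close to a single entrywise power.

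\begin{lemma}
\label{lem:power}
There is a matrix $\mM$ with $\|\mM\|_*\leq1/2$ such that the matrix $\mZ$ with entries
\[
z_{i,j}=(1+m_{i,j})^q/W,\qquad W=\sum_{i,j}(1+m_{i,j})^q,
\]
satisfies $\|\mA/E-\mZ\|_\pm\leq2\eta$.
\end{lemma}

\begin{proof}
Let $t=q+1$, and write $\|\mR\|_{L^t}=(N^{-2}\sum_{i,j}|r_{i,j}|^t)^{1/t}$. By Jensen's inequality over the edges,
\[
\ip{\mA/E}{\mR}\leq p^{-1/t}\|\mR\|_{L^t}\leq e^{\eta/8}\|\mR\|_{L^t}\leq(1+\eta/4)\|\mR\|_{L^t}.
\]
Let $\mM$ maximize
\[
\Psi(\mM)=\ip{\mA/E}{\mJ+\mM}-\|\mJ+\mM\|_{L^t}-\eta\|\mM\|_*
\]
over the ball $\|\mM\|_*\leq1$. In this ball the entries of $\mJ+\mM$ lie in $[0,2]$, so $\Psi(\mM)\leq\eta/2-\eta\|\mM\|_*$. Since $\Psi(\bm 0)=0$, the maximizer has $\|\mM\|_*\leq1/2$.

In particular, $\mM$ is an interior point and $\mJ+\mM$ has positive entries. The norm $\|\cdot\|_{L^t}$ is differentiable at $\mJ+\mM$. Its gradient $\mG$ has entries proportional to $(1+m_{i,j})^{t-1}$, so $\mG=g\mZ$ for some $g>0$. For $\|\mH\|_*\leq1$ and small $s>0$, we have $\Psi(\mM+s\mH)\leq\Psi(\mM)$ and $\|\mM+s\mH\|_*\leq\|\mM\|_*+s$. Dividing by $s$ and letting $s\to0$ gives $\ip{\mA/E-\mG}{\mH}\leq\eta$. Thus $\|\mA/E-\mG\|_\pm\leq\eta$. Taking $\mH=\pm\mJ$ gives $\|\mG-\mZ\|_\pm=|g-1|\leq\eta$, and the lemma follows.
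\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Take $\mM$ and $\mZ$ from Lemma~\ref{lem:power}. Since $1+m_{i,j}\geq1/2$, we have $W\geq2^{-q}N^2$. Write $\mM=\Ex[\vx\vy^\top]$ for a random pair of sign vectors, so that $1+m_{i,j}=2\Pr[x_i=y_j]$.

Draw $q$ independent copies of $(\vx,\vy)$. They assign a word $h(i)\in\{\pm1\}^q$ to each row and a word $h'(j)$ to each column, and $(1+m_{i,j})^q=2^q\Pr[h(i)=h'(j)]$. For a word $c$, let $\gU_c=\{i:h(i)=c\}$ and $\gV_c=\{j:h'(j)=c\}$. Then
\[
\mZ=\frac{2^q}{W}\,\Ex\sum_{c}\one_{\gU_c}\one_{\gV_c}^\top .
\]
Give the triple $(h,h',c)$ the probability $\frac{2^q}W\Pr[h,h']\,|\gU_c||\gV_c|$. These numbers sum to one because the entries of $\mZ$ do. Under this law, the sets $(\gU,\gV)=(\gU_c,\gV_c)$ are nonempty, $\mZ=\Ex[\un_\gU\un_\gV^\top]$, and
\[
\Ex\frac N{|\gU|}\leq\frac{2^qN}{W}\sum_{h,h'}\Pr[h,h']\sum_c|\gV_c|=\frac{2^qN^2}W\leq4^q\leq4p^{-45/\eps}.
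\]
The same bound holds for $\gV$. Apply Lemma~\ref{lem:sample} with $s=1$, $\kappa=\min\{4^q,N\}$ and $\delta=\eps/2$. Some outcome has $\|\widehat\mZ-\mZ\|_\pm\leq\eps/2$. For that outcome, $\mC=E\widehat\mZ$ has all the stated properties.
\end{proof}

\section{Proof of the bounds on the number of communities}
\label{app:count}

We prove Theorem~\ref{thm:count}.

\subsection{Upper bounds}

The bound on $K_\pm$ is the theorem of \citet{FK} quoted in Appendix~\ref{app:related}. The bound on $K_+$ follows from Theorem~\ref{thm:pos}, since $p\leq1/2$.

For partitions we recall the entropy increment argument \citep[cf.][]{Tao,MS}. View $\mu=\mA/E$ as a distribution on pairs. Let $\mu_{\mathcal P}$ be its average over the pairs of classes of a partition $\mathcal P$, and let $\nu$ be uniform. If $\mu$ and $\mu_{\mathcal P}$ differ by more than $\eps$ on $\gU\times\gV$, refine $\mathcal P$ by $\gU$ and $\gV$ to get $\mathcal P'$. The chain rule and Pinsker's inequality give
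\[
\KL(\mu_{\mathcal P'}\|\nu)-\KL(\mu_{\mathcal P}\|\nu)=\KL(\mu_{\mathcal P'}\|\mu_{\mathcal P})>2\eps^2 .
\]
The divergence from $\nu$ stays in $[0,\ln(1/p)]$. Starting from one class, the process therefore stops with at most $4^{\ln(1/p)/(2\eps^2)}$ classes.

\subsection{Lower bounds for partitions and positive blocks}

We use a product of discrete versions of the half-space graph of \citet{LS}. Let $b=\lfloor\log_2(1/p)\rfloor$, let $n_0$ be the largest odd integer not exceeding $1/(768\eps^2)$, and let $n=bn_0=\Omega(\eps^{-2}\log(1/p))$. The node set is $\{\pm1\}^n$, with the coordinates split into $b$ groups of size $n_0$. Join $x$ to $y$ if $\sum_tx_ty_t>0$ within every group. This graph is regular, with density $2^{-b}\geq p$.

Let $\bm\chi_t$ be the vector $x\mapsto x_t$. By symmetry, $\mA\bm\chi_t=\tau(E/N)\bm\chi_t$, where $\tau=\Ex|S|/n_0$ and $S$ is a sum of $n_0$ independent uniform signs. H\"older's inequality gives $\Ex|S|\geq(\Ex S^2)^{3/2}(\Ex S^4)^{-1/2}\geq\sqrt{n_0/3}$. Hence $\tau\geq16\eps$.

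For a probability vector $\vu$ on the nodes, let $\bm b(\vu)=\sum_xu_xx\in\sR^n$. We need the standard level-one inequality:
\begin{equation}
\label{eq:level}
\text{if } wu_x\leq1/N\text{ for all }x,\quad\text{then}\quad\|\bm b(\vu)\|_2^2\leq2\ln(1/w).
\end{equation}
Indeed, $e^{\|\bm b\|_2^2}\leq\sum_xu_xe^{\ip{\bm b}{x}}\leq w^{-1}\prod_t\cosh b_t\leq w^{-1}e^{\|\bm b\|_2^2/2}$.

\textbf{Partitions.} Let $\mC$ be an $\eps$-approximation that is constant on the pairs of classes $\gV_1,\dots,\gV_K$, and put $w_k=|\gV_k|/N$. Let $\bar{\bm\chi}_t$ be the classwise average of $\bm\chi_t$. The vector $\bm\chi_t-\bar{\bm\chi}_t$ has entries in $[-2,2]$ and is orthogonal to the columns of $\mC$. By \eqref{eq:equiv},
\[
8\eps E\geq(\bm\chi_t-\bar{\bm\chi}_t)^\top(\mA-\mC)\bm\chi_t=\tau E\big(1-\|\bar{\bm\chi}_t\|_2^2/N\big).
\]
So $\|\bar{\bm\chi}_t\|_2^2/N\geq1/2$. Summing over $t$ and using \eqref{eq:level},
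\[
\frac n2\leq\sum_kw_k\|\bm b(\un_{\gV_k})\|_2^2\leq2\sum_kw_k\ln\frac1{w_k}\leq2\ln K .
\]
Thus $K\geq e^{n/4}=p^{-\Omega(1/\eps^2)}$.

\textbf{Positive blocks.} Let a positive soft IBG $\mC$ with $K$ blocks be an $\eps$-approximation. In $\mC/E$, scale each row whose sum exceeds $1/N$ down to sum $1/N$, and then do the same for the columns. All row and column sums of $\mA/E$ equal $1/N$, so by the cut bound each of the two steps removes total weight at most $\eps$.

The result has the form $\mC'=\sum_kw_k\vu_k\vv_k^\top$, with at most $K$ terms, $w_k>0$ and probability vectors $\vu_k,\vv_k$. All entries of $w_k\vu_k$ and $w_k\vv_k$ are at most $1/N$, and $w=\sum_kw_k$ lies in $[1-3\eps,1]$.

Let $\mM=\frac1n\sum_t\bm\chi_t\bm\chi_t^\top$. Then $\|\mM\|_*\leq1$ and $\ip{\mA/E}{\mM}=\tau$, so $\ip{\mC'}{\mM}\geq\tau-4\eps-2\eps\geq10\eps$. On the other hand, \eqref{eq:level} and concavity give
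\[
\ip{\mC'}{\mM}=\frac1n\sum_kw_k\ip{\bm b(\vu_k)}{\bm b(\vv_k)}
\leq\frac2n\sum_kw_k\ln\frac1{w_k}\leq\frac2n\,w\ln\frac Kw\leq\frac2n(\ln K+3\eps).
\]
Hence $\ln K\geq5\eps n-3\eps\geq2\eps n$, that is, $K\geq p^{-\Omega(1/\eps)}$.

\subsection{Lower bound for signed blocks}

We use Grothendieck's inequality with constant $2$ \citep{Kr}: if $m_{i,j}=\ip{\bm f_i}{\bm g_j}$ for vectors of Euclidean norm at most $1$, then $\ip{\mR}{\mM}\leq2\|\mR\|_\pm$ for every $\mR$.

Let $h\geq4$ be the largest power of two not exceeding $1/(1024\eps^2)$, and let $\mH$ be the Sylvester--Hadamard matrix of order $h$. Put $k=\lfloor1/(2p)\rfloor$ and $\mA=\bm I_k\otimes(\mJ+\mH)/2$. Then $N=kh$, $E\leq Nh$, and the density is at least $1/(2k)\geq p$.

Let $\mC$ be an $\eps$-approximation of rank at most $K$. Let $\bm\Pi$ be the orthogonal projection onto $\ker\mC\cap\ker(\bm I_k\otimes\mJ)$, so that $\Tr\bm\Pi\geq N-K-k$. The matrix $\bm O=\bm I_k\otimes\mH/\sqrt h$ is orthogonal, and $(\mA-\mC)\bm\Pi=\frac{\sqrt h}2\bm O\bm\Pi$. The rows of $\bm O$ and the columns of $\bm\Pi$ have norm at most $1$. Therefore
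\[
\frac{\sqrt h}2\Tr\bm\Pi=\ip{\mA-\mC}{\bm O\bm\Pi}\leq8\eps Nh .
\]
It follows that $N-K-k\leq16\eps\sqrt h\,N\leq N/2$. Since $k\leq N/4$, we get $K\geq N/4=\Omega(1/(p\eps^2))$. \qed

\section{Proof of Proposition~\ref{prop:mpnn}}
\label{app:mpnn}

Let $\mZ=\mH^{(l)}-\widetilde\mH^{(l)}$ and $e_l=\|\mZ\|_\Delta$. Write
\[
\mA\mH^{(l)}-\mC\widetilde\mH^{(l)}=\mA\mZ+(\mA-\mC)\widetilde\mH^{(l)},
\]
and similarly for the transposes. By the triangle inequality,
\[
\|\bm\Delta^{-1}\mA\mZ\|_\Delta+\|\bm\Delta^{-1}\mA^\top\mZ\|_\Delta\leq\frac1{2ED}\sum_j(d_j^-+d_j^+)\|\mZ_{j,:}\|_1=e_l .
\]
The columns of $\widetilde\mH^{(l)}$ lie in $[-1,1]^N$, so by \eqref{eq:equiv} each column of $(\mA-\mC)\widetilde\mH^{(l)}$ has $\ell_1$ norm at most $4\eps E$. Thus $\|\bm\Delta^{-1}(\mA-\mC)\widetilde\mH^{(l)}\|_\Delta\leq2\eps$, and the same holds for the transpose. Adding the errors in the three arguments of $\Theta_l$ gives $e_{l+1}\leq\beta(2e_l+4\eps)$. Since $e_0=0$, the claim follows by induction. \qed

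\end{document}
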